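\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ox}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\widehat\partial^{\,2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Generic optimality conditions based on the Fr\'echet second-order subdifferential: the exact cost of dropping calmness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
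An and Yen proved that, at a local solution of a $C^1$-smooth problem with polyhedral constraints, the Fr\'echet second-order subdifferential of the objective function is positive semidefinite on the lineality space of the tangent cone, provided that the gradient is calm there. For problems in $\R^n$, we determine how much of this conclusion survives without calmness under almost every linear perturbation of the objective function. If the active constraints have rank $m\ge1$, the conclusion holds on a subspace of codimension at most $\min\{n-m,m-1\}$ in the lineality space. The same bound holds for the Lagrange function under $m$ nonlinear $C^1$-smooth equality constraints with independent gradients. For $2\le m\le n-1$, we construct two linearly constrained problems in which at least this many dimensions are lost. In the first, the loss occurs for every linear perturbation. In the second, it occurs for almost every joint perturbation of the objective function and the right-hand side. In both, the gradient can have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$.
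\end{abstract}

\section{Introduction}

At a local minimum of a $C^2$-smooth function on a polyhedral convex set, the Hessian is nonnegative on the critical directions. When the objective function is only $C^1$-smooth, one can try to replace the Hessian by a second-order subdifferential in the sense of Mordukhovich \cite{M}.

\medskip
For unconstrained problems, Chieu, Lee and Yen \cite[Theorem~3.3]{CLY} showed that the Fr\'echet second-order subdifferential $\dd f(\ox)$ is positive semidefinite at a local minimum $\ox$ if the gradient is \emph{calm} there, that is, if for some $\ell>0$
\begin{equation}\label{calm}
\|\nabla f(x)-\nabla f(\ox)\|\le \ell\|x-\ox\|\quad\text{for all $x$ near $\ox$}.
\end{equation}
An and Yen \cite[Theorem~4.1]{AY} extended this to minimization over a generalized polyhedral convex set $C$ in a Banach space. Under \eqref{calm}, they proved that
\begin{equation}\label{AY}
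\ip zv\ge0\quad\text{for all } v\in T_C(\ox)\cap(-T_C(\ox))\text{ and } z\in\dd f(\ox)(v).
\end{equation}
They showed by an example that the restriction on $v$ is needed. Their examples do not address the calmness assumption. Conditions at a given solution have since been obtained for $C^1$-smooth problems with more general constraints \cite{AXY,NZ}, for prox-regular functions \cite{KKMP}, and for sparse problems with $C^{1,1}$ data \cite{HJT}.

\medskip
Many assumptions in optimization become superfluous after a typical perturbation of the data. The standard perturbations are \emph{tilts}, which subtract a linear function $\ip px$ from the objective function, and shifts of the right-hand sides of the constraints. Spingarn and Rockafellar \cite{SR} established generic optimality conditions for sufficiently smooth programs. Generic nondegeneracy of convex problems was studied in \cite{DL}, and semi-algebraic problems were treated in \cite{BDL,DIL}. These results rest on higher smoothness, convexity or semi-algebraicity. To our knowledge, it has not been determined whether \eqref{AY} holds generically for $C^1$-smooth data.

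\medskip
The aim of this paper is to settle this question in $\R^n$. The answer depends on the rank $m$ of the active constraints, through the number
\begin{equation}\label{kappa}
\kappa(n,m):=\min\big\{n-m,\ \max\{m-1,0\}\big\}.
\end{equation}
For almost every tilt and at every local solution, the inequality in \eqref{AY} holds without calmness on a subspace of codimension at most $\kappa(n,m)$ in $T_C(\ox)\cap(-T_C(\ox))$ (Theorems~\ref{T:nonlinear} and~\ref{T:poly}). In particular, calmness is generically superfluous when there is one constraint, and for all polyhedral problems in the plane.

Our main results are matching lower bounds for $2\le m\le n-1$. On any affine subspace of codimension $m$, we construct a problem that loses at least $\kappa(n,m)$ dimensions for \emph{every} tilt. On any face of codimension $m$ of a polyhedral convex set, the same happens for an open set of tilts (Theorem~\ref{T:every}). A second construction gives this loss for almost every pair consisting of a tilt and a right-hand side (Theorem~\ref{T:ae}). In both cases the objective function is an arbitrarily small perturbation of $\frac12\|x\|^2$, and the gradient of the perturbation has any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$, such as $t\ln\ln(1/t)$. Thus, already for two linear constraints in $\R^3$, no such modulus can replace \eqref{calm}, even generically.

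\medskip
Section~2 collects definitions and auxiliary results. Section~3 proves the generic optimality conditions. Sections~4 and~5 contain the constructions for fixed and for variable constraint sets, respectively.

\section{Preliminaries}

All spaces carry the Euclidean norm, and matrices carry the operator norm. The closed unit ball is $\mathbb B$, and $P_K$ is the orthogonal projection onto a subspace $K$. We write $\aff$ and $\ri$ for the affine hull and the relative interior, and $|E|$ for the Lebesgue measure of $E$. We will use the fact that projections of Borel sets are Lebesgue measurable.

\subsection{Polyhedral convex sets}

Let $C\subset\R^n$ be a nonempty polyhedral convex set. It has finitely many nonempty faces, $C$ included, and their relative interiors partition $C$; see \cite[Sections~18 and~19]{R}. For a face $G$, the tangent cone $T_C(x)$ and the normal cone $N_C(x)$ are the same for all $x\in\ri G$. For such $x$, put
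\[
K_G:=T_C(x)\cap(-T_C(x)),\qquad N_G:=N_C(x).
\]
The \emph{lineality space} $K_G$ is the subspace parallel to $\aff G$, and $N_G$ spans $K_G^\perp$. The number $m=n-\dim G$ is the rank of the constraints active at $x$.

\subsection{The Fr\'echet second-order subdifferential and its defect}

\begin{definition}[See {\cite[Chapter~1]{M}} and {\cite[Section~2]{AY}}]
Let $f:\R^n\to\R$ be $C^1$-smooth. The \emph{Fr\'echet second-order subdifferential} of $f$ at $\ox$ assigns to $v\in\R^n$ the set $\dd f(\ox)(v)$ of all $z\in\R^n$ with
\begin{equation}\label{def}
\limsup_{x\to\ox}\frac{\ip z{x-\ox}-\ip v{\nabla f(x)-\nabla f(\ox)}}{\|x-\ox\|+\|\nabla f(x)-\nabla f(\ox)\|}\le0 .
\end{equation}
\end{definition}

Adding an affine function to $f$ does not change $\dd f$. The next definition measures the failure of \eqref{AY}.

\begin{definition}
The \emph{defect} of $f$ at $\ox$ on a subspace $K$ is the least codimension in $K$ of a subspace $K_0\subset K$ such that $\ip zv\ge0$ for all $v\in K_0$ and $z\in\dd f(\ox)(v)$. A subspace $V$ is \emph{negative for $f$ at $\ox$} if for each $v\in V$ there is $z\in\dd f(\ox)(v)$ with $\ip zv=-\|v\|^2$.
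\end{definition}

For $\ox\in\ri G$, condition \eqref{AY} says that the defect on $K_G$ is zero. If $V\subset K$ is negative, then $V\cap K_0=\{0\}$ for every $K_0$ as above. Hence the defect on $K$ is at least $\dim V$.

\begin{definition}
A \emph{non-Lipschitz modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. For a $C^1$-smooth function $g$, put
\[
\|g\|_\omega:=\sup|g|+\sup\|\nabla g\|+\sup_{x\ne x'}\frac{\|\nabla g(x)-\nabla g(x')\|}{\omega(\|x-x'\|)} .
\]
\end{definition}

The functions with $\|g\|_\omega<\infty$ form a Banach space. From now on, $\omega$ denotes an arbitrary non-Lipschitz modulus.

\begin{remark}\label{R:modulus}
Suppose that $\nabla g$ has a nondecreasing modulus of continuity $\omega_0$ with $\omega_0(t_i)\le \ell t_i$ for some sequence $t_i\downarrow0$. Dividing segments into pieces of length at most $t_i$ shows that $\nabla g$ is Lipschitz, so \eqref{calm} holds. Therefore the class of moduli in our counterexamples cannot be enlarged.
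\end{remark}

\subsection{Auxiliary results}

The generic conditions rest on two facts. The first is the theorem of Alexandrov and Mignot.

\begin{proposition}[See {\cite[Theorem~25.5]{R}} and {\cite[Theorem~13.51]{RW}}]\label{P:Alex}
Let $\varphi:\R^n\to\R$ be convex. The set $D$ of its points of differentiability is a Borel set of full measure, and $\nabla\varphi$ is continuous on $D$. For almost every $p\in D$ there is a symmetric positive semidefinite matrix $S$ such that
\begin{equation}\label{Alex}
\nabla\varphi(q)=\nabla\varphi(p)+S(q-p)+o(\|q-p\|)\quad(q\to p,\ q\in D).
\end{equation}
\end{proposition}

The second is a vector form of the classical fact that the one-sided difference quotients of a real function can tend to infinity in absolute value only on a null set \cite[Chapter~IX]{Saks}.

\begin{lemma}\label{L:horizontal}
Let $m\ge1$, let $D\subset\R^n$ be a Borel set, and let $\mu:D\to\R^m$ be continuous. For $p\in D$, let $H(p)$ be the set of $\xi\in\R^n$ such that, for every $\eps>0$,
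\begin{equation}\label{H}
\ip\xi{q-p}\le\eps\big(\|q-p\|+\|\mu(q)-\mu(p)\|\big)\quad\text{for all $q\in D$ near $p$}.
\end{equation}
Then $\dim\operatorname{span}H(p)\le m-1$ for almost every $p\in D$.
\end{lemma}

\begin{proof}
We may assume that $n\ge m$. Fix an $m$-dimensional coordinate subspace $M$ and a rational vector $e\in M$. For positive integers $i,j$, let $E_{ij}$ consist of the points $p\in D$ such that
\[
\|\mu(q)-\mu(p)\|\ge i\|q-p\|\quad\text{if } q\in D\cap(p+M),\ \ip e{q-p}\ge0,\ \|q-p\|<1/j .
\]
These sets increase with $j$. They are measurable, since $D\setminus E_{ij}$ is a projection of a Borel set. Put $E(M,e):=\bigcap_i\bigcup_jE_{ij}$.

We claim that $E(M,e)$ is null. Otherwise, Fubini's theorem gives a translate $M'$ of $M$ in which all the sets $E_{ij}\cap M'$ are measurable and $E(M,e)\cap M'$ has positive $m$-dimensional measure. Choose $j$ and a compact set $Y\subset E(M,e)\cap E_{1j}\cap M'$ of diameter less than $1/j$ with $m$-dimensional measure $|Y|>0$. For $p,q\in Y$, one of $\ip e{q-p}$ and $\ip e{p-q}$ is nonnegative. Hence $\mu$ is injective on $Y$.

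Given $i$, choose $j'$ with $|Y\cap E_{ij'}|>|Y|/2$. Take finitely many disjoint compact sets $Y_l\subset Y\cap E_{ij'}$, each of diameter less than $1/j'$, with $\sum_l|Y_l|>|Y|/2$. By the same observation, the inverse of $\mu|_{Y_l}$ is Lipschitz with constant $1/i$. The sets $\mu(Y_l)\subset\R^m$ are disjoint, so
\[
|\mu(Y)|\ge\sum_l|\mu(Y_l)|\ge i^m|Y|/2 .
\]
Since $\mu(Y)$ is compact and $i$ is arbitrary, this is impossible. The claim follows.

Now suppose that $H(p)$ contains independent vectors $\xi_1,\dots,\xi_m$. Choose $M$ so that the vectors $P_M\xi_l$ are independent. Their sum has a negative inner product with every point of the compact set
\[
\{u\in M\mid \|u\|=1,\ \ip{\xi_l}u\le0\text{ for all } l\},
\]
and so does some rational $e\in M$. By compactness, there is $c>0$ such that $\max_l\ip{\xi_l}u\ge c\|u\|$ for all $u\in M$ with $\ip eu\ge0$. Taking $\eps=c/(i+1)$ in \eqref{H} shows that $p\in\bigcup_jE_{ij}$ for each $i$. Thus $p$ lies in one of the countably many null sets $E(M,e)$.
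\end{proof}

The remaining lemmas serve both counterexamples.

\begin{lemma}\label{L:small}
Let $\psi_r$, $r>0$, be $C^2$-smooth functions. If $\sup|\psi_r|+\sup\|\nabla\psi_r\|\to0$ and $\sup\|\nabla^2\psi_r\|$ remains bounded as $r\downarrow0$, then $\|\psi_r\|_\omega\to0$.
\end{lemma}

\begin{proof}
For each $\delta>0$, the last term in $\|\psi_r\|_\omega$ is at most
\[
\sup\|\nabla^2\psi_r\|\cdot\sup_{0<t\le\delta}\frac t{\omega(t)}+\frac{2\sup\|\nabla\psi_r\|}{\omega(\delta)} .
\]
Let $r\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{L:limit}
Let $F_1,F_2,\dots$ be $C^2$-smooth functions on a Euclidean space, and let $\eps>0$. Suppose that
\begin{equation}\label{fast}
\rho_0=1,\qquad 0<\rho_j\le\rho_{j-1}/2,\qquad \|F_{j+1}-F_j\|_\omega\le\eps2^{-j}\rho_j\quad(j\ge1).
\end{equation}
Then $F_j$ converges to a $C^1$-smooth function $F$ with $\|F-F_1\|_\omega\le\eps$. Moreover, if $u_j\to u$ and
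\[
\gamma_j:=\sup\big\{\|\nabla^2F_{j+1}(x)u_j\|\ \big|\ \|x-\ox\|\le\rho_j\big\}\to0,
\]
then $0\in\dd F(\ox)(u)$.
\end{lemma}

\begin{proof}
Summing \eqref{fast} gives the first assertion and the bound $\|F-F_{j+1}\|_\omega\le\eps2^{-j}\rho_{j+1}$. Let $\rho_{j+1}<\|x-\ox\|\le\rho_j$. The mean value theorem, applied to $\ip{u_j}{\nabla F_{j+1}(\cdot)}$, yields
\[
|\ip{u_j}{\nabla F(x)-\nabla F(\ox)}|\le\big(\gamma_j+\eps2^{1-j}\|u_j\|\big)\|x-\ox\| .
\]
Replacing $u_j$ by $u$ changes the left-hand side by at most $\|u-u_j\|\,\|\nabla F(x)-\nabla F(\ox)\|$. Since $j\to\infty$ as $x\to\ox$, we obtain \eqref{def} for $F$ with $z=0$ and $v=u$.
\end{proof}

Both constructions take place in $\R^k\times\R^{k+1}$, $k\ge1$, whose points are written $(s,y)$. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, extended periodically by $e_{j+k}=e_j$. For a symmetric $k\times k$ matrix $a$, a $(k+1)\times k$ matrix $b$ of rank $k$, and $v\in\R^k$, put
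\[
Q_{a,b}(s,y):=\tfrac12\ip{a(s+b^Ty)}{s+b^Ty},\qquad u_b(v):=\big(v,\,-b(b^Tb)^{-1}v\big).
\]
Direct computation gives
\begin{equation}\label{null}
\nabla^2Q_{a,b}\,u_b(v)=0,\qquad \|u_b(v)-(v,0)\|^2=\ip{(b^Tb)^{-1}v}v .
\end{equation}
Thus, when the least eigenvalue of $b^Tb$ is large, the Hessian has a null vector close to $(v,0)$, although its $ss$-block is $a$. We will make this eigenvalue tend to infinity along finer and finer scales, starting from
\[
Q:=Q_{I,J},\qquad\text{where } Js:=(s,0)\in\R^{k+1}.
\]
Call a point $x\in\R^k\times\R^{k+1}$ \emph{flat for $F$} if $0\in\dd F(x)\big((v,0)\big)$ for all $v\in\R^k$.

To pass to $\R^n$, let $K\subset\R^n$ be a subspace of codimension $m$, where $2\le m\le n-1$, and put $k:=\kappa(n,m)$. By \eqref{kappa}, we can choose $k$ orthonormal vectors in $K$ and $k+1$ orthonormal vectors in $K^\perp$. Let $V$ be the span of the first $k$ vectors. Let $\Pi x\in\R^k\times\R^{k+1}$ list the inner products of $x$ with all $2k+1$ vectors.

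\begin{lemma}\label{L:transfer}
Let $F$ be $C^1$-smooth on $\R^k\times\R^{k+1}$, let $x_0\in\R^n$, and put
\begin{equation}\label{fg}
g(x):=2(F-Q)\big(\Pi(x-x_0)\big),\qquad f(x):=\tfrac12\|x\|^2+g(x).
\end{equation}
Then $\|g\|_\omega\le2\|F-Q\|_\omega$. If $\Pi(\ox-x_0)$ is flat for $F$, then $V$ is negative for $f$ at $\ox$.
\end{lemma}

\begin{proof}
The estimate holds because $\Pi$ is nonexpansive, $\Pi^T$ is an isometry, and $\omega$ is nondecreasing. Put $M:=I-2\Pi^T\nabla^2Q\,\Pi$ and $\delta(x):=\nabla F(\Pi(x-x_0))-\nabla F(\Pi(\ox-x_0))$. Then
\[
\nabla f(x)-\nabla f(\ox)=M(x-\ox)+2\Pi^T\delta(x).
\]
For $v\in V$ and $z:=Mv$, the numerator in \eqref{def} equals $-2\ip{\Pi v}{\delta(x)}$. By flatness, its positive part is $o(\|x-\ox\|+\|\delta(x)\|)$. Also,
\[
2\|\delta(x)\|\le\|\nabla f(x)-\nabla f(\ox)\|+\|M\|\,\|x-\ox\|.
\]
Hence $z\in\dd f(\ox)(v)$. Since $\nabla^2_{ss}Q=I$, we have $\ip zv=\|v\|^2-2\|v\|^2=-\|v\|^2$.
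\end{proof}

\section{Problems with a generic tilt}

Let $f:\R^n\to\R$ be $C^1$-smooth and let $C\subset\R^n$ be a nonempty closed set. For $p\in\R^n$, consider the problem
\begin{equation*}
\min\{f(x)-\ip px\mid x\in C\}.\tag{${\rm P}_p$}
\end{equation*}

\noindent{\sc Question 1:} \emph{If $C$ is polyhedral convex, does \eqref{AY} hold at every local solution of $({\rm P}_p)$ for almost every $p$?}

\medskip
We first bound the possible failure, allowing nonlinear constraints. The idea of applying Alexandrov's theorem to the optimal value as a function of the tilt is known from the study of generic quadratic growth; see \cite{BDL}. Here it is combined with Lemma~\ref{L:horizontal}, applied to the Lagrange multiplier.

\begin{theorem}[Generic second-order necessary condition]\label{T:nonlinear}
Let $f:\R^n\to\R$ and $h:\R^n\to\R^m$ be $C^1$-smooth, where $0\le m\le n$, and let $C=\{x\mid h(x)=0\}$. For almost every $p\in\R^n$ the following is true. Let $\ox$ be any local solution of $({\rm P}_p)$ at which $\nabla h(\ox)$ has rank $m$. Let $\bar\mu$ be the multiplier determined by $\nabla f(\ox)+\nabla h(\ox)^T\bar\mu=p$, and put $L:=f+\ip{\bar\mu}{h(\cdot)}$. Then there are $c>0$ and a subspace $K_0$ of codimension at most $\kappa(n,m)$ in $\ker\nabla h(\ox)$ such that
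\begin{equation}\label{pd}
\ip zv\ge c\|v\|^2\quad\text{for all } v\in K_0\text{ and } z\in\dd L(\ox)(v).
\end{equation}
\end{theorem}

\begin{proof}
Consider the countably many closed balls $B$, with rational center and radius, that meet $C$ and on which $\nabla h$ has rank $m$. For each of them, define the finite convex function
\[
\varphi(p):=\max\{\ip px-f(x)\mid x\in B\cap C\}.
\]
Every maximizer is a subgradient of $\varphi$ at $p$. So, on the set $D$ of Proposition~\ref{P:Alex}, the maximizer is unique and equals $x(p):=\nabla\varphi(p)$. The set $D_0:=\{p\in D\mid x(p)\in\operatorname{int}B\}$ is Borel. For $p\in D_0$, the Lagrange multiplier rule gives a unique $\mu(p)\in\R^m$ with
\begin{equation}\label{KKT}
\nabla f(x(p))+\nabla h(x(p))^T\mu(p)=p .
\end{equation}
By the rank assumption, $\mu$ is continuous on $D_0$. Apply Lemma~\ref{L:horizontal} to $\mu$ on $D_0$; if $m=0$, apply it to the zero function with values in $\R$. Together with Proposition~\ref{P:Alex}, this gives a null set $Z_B\supset\R^n\setminus D$ such that every $p\in D_0\setminus Z_B$ satisfies \eqref{Alex} and
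\begin{equation}\label{dimH}
\dim\operatorname{span}H(p)\le\max\{m-1,0\}.
\end{equation}

Let $p\notin\bigcup_BZ_B$, and let $\ox$ be as in the statement. Choose $B$ so that $\ox\in\operatorname{int}B$ and $\ox$ minimizes $f-\ip p\cdot$ on $B\cap C$. Then $p\in D_0$, $\ox=x(p)$ and $\bar\mu=\mu(p)$. We claim that
\begin{equation}\label{key}
Sz-v\in H(p)\quad\text{whenever } v\in\ker\nabla h(\ox)\text{ and } z\in\dd L(\ox)(v).
\end{equation}
Let $q\to p$ in $D_0$, and put $\delta_q:=\|q-p\|+\|\mu(q)-\mu(p)\|$. By \eqref{Alex} and \eqref{KKT},
\begin{align*}
x(q)-\ox&=S(q-p)+o(\|q-p\|),\\
\nabla L(x(q))-\nabla L(\ox)&=q-p-\nabla h(x(q))^T(\mu(q)-\mu(p)).
\end{align*}
Both differences are $O(\delta_q)$. Since $\nabla h(x(q))v\to0$, we get
\[
\ip z{x(q)-\ox}-\ip v{\nabla L(x(q))-\nabla L(\ox)}=\ip{Sz-v}{q-p}+o(\delta_q).
\]
By \eqref{def}, the positive part of the left-hand side is $o(\delta_q)$. This proves \eqref{key}.

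Put
\[
W:=H(p)^\perp,\qquad X_0:=S(W)+(W\cap\ker S),\qquad K_0:=X_0\cap\ker\nabla h(\ox).
\]
The two summands of $X_0$ are orthogonal because $S$ is symmetric, so $\dim X_0=\dim W$. By \eqref{dimH}, the codimension of $K_0$ in the $(n-m)$-dimensional space $\ker\nabla h(\ox)$ is at most $\kappa(n,m)$.

Take $v\in K_0$ and $z\in\dd L(\ox)(v)$. Write $v=Su+u_0$ with $u\in W$ and $u_0\in W\cap\ker S$. From \eqref{key} we get $0=\ip{Sz-v}{u_0}=-\|u_0\|^2$, so $v=Su$. Using \eqref{key} again and the positive semidefiniteness of $S$, we obtain
\[
\ip zv=\ip{Sz}u=\ip vu=\ip{Su}u\ge\frac{\|Su\|^2}{1+\|S\|} .
\]
This is \eqref{pd}.
\end{proof}

\begin{remark}
Theorem~\ref{T:nonlinear} also covers finitely many $C^1$-smooth inequality constraints, at local solutions where the active gradients are independent. It suffices to apply it to each possible active set.
\end{remark}

For polyhedral sets no independence assumption is needed. Moreover, the restriction on $v$ in \eqref{AY} generically excludes no critical direction. This last fact is a form of generic strict complementarity, as in \cite{DL,SR}.

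\begin{theorem}\label{T:poly}
Let $f$ be $C^1$-smooth and let $C\subset\R^n$ be polyhedral convex. For almost every $p$, every local solution $\ox$ of $({\rm P}_p)$ has the following properties, where $G$ is the face with $\ox\in\ri G$ and $m=n-\dim G$:
\begin{itemize}
\item[\rm(i)] the defect of $f$ at $\ox$ on $K_G$ is at most $\kappa(n,m)$;
\item[\rm(ii)] the critical cone $\{v\in T_C(\ox)\mid\ip{\nabla f(\ox)-p}v=0\}$ equals $K_G$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat one face $G$. Write $\aff G=\{x\mid h(x)=0\}$ with $h:\R^n\to\R^m$ affine and surjective. A local solution in $\ri G$ is a local solution on $\aff G$, and $L-f$ is affine. So (i) follows from Theorem~\ref{T:nonlinear}.

For (ii), keep the notation of the preceding proof, with $\aff G$ as the constraint set. For each $B$, consider the Borel set
\[
Z_B':=\{p\in D_0\mid p-\nabla f(x(p))\in N_G\setminus\ri N_G\}.
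\]
If $p,q\in D_0$ and $q-p\in K_G^\perp$, then $x(q)=x(p)$. Hence $Z_B'$ meets each translate of $K_G^\perp$ in a subset of a translate of $N_G\setminus\ri N_G$. By Fubini's theorem, $Z_B'$ is null.

For $p\notin\bigcup_B(Z_B\cup Z_B')$, the first-order condition $p-\nabla f(\ox)\in N_G$ therefore gives $p-\nabla f(\ox)\in\ri N_G$. If $v$ is critical, the linear function $\ip\cdot v$ attains its maximum $0$ over $N_G$ at this relative interior point. So it vanishes on $N_G$, which means that $v\in K_G$. The reverse inclusion is clear.
\end{proof}

Thus Question~1 has an affirmative answer at solutions with $m\le1$. The exceptional null set of tilts cannot be omitted, even when $m=1$.

\begin{example}
Let $n\ge2$ and write $x=(s,y)\in\R^{n-1}\times\R$. Let $C=\{y\ge0\}$ or $C=\{y=0\}$, and put
\[
R:=\|s\|^2+|y|,\qquad f(x):=yR^{1/4}.
\]
The origin solves $({\rm P}_0)$. For $x\ne0$,
\[
\nabla_sf=\tfrac12yR^{-3/4}s,\qquad \partial_yf=R^{1/4}+\tfrac14|y|R^{-3/4}.
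\]
Hence $f$ is $C^1$-smooth and $\nabla f(0)=0$. As $x\to0$, we have $\|\nabla f(x)\|\ge R^{1/4}$, while $\|x\|+\|\nabla_sf(x)\|=O(R^{1/2})$. By \eqref{def}, $\dd f(0)(v)=\R^n$ for every $v\in\R^{n-1}\times\{0\}$. So the defect on the lineality space is $n-1$.
\end{example}

\section{Problems with a fixed constraint set}

We now show that the answer to Question~1 is negative in general, and that the bound in Theorem~\ref{T:poly} cannot be lowered on any face of any polyhedral convex set.

The main step is the next proposition. The function $F$ in it equals $\frac12\|s\|^2$ on $\{y=0\}$, and its normal derivative $s\mapsto\nabla_yF(s,0)$ is a hypersurface in $\R^{k+1}$ corrugated infinitely many times. The corrugation \eqref{corr} is the one Kuiper \cite{K} introduced in his refinement of Nash's construction of $C^1$ isometric embeddings \cite{N}. Hypersurfaces of a related kind occur in the work of David and Toro \cite{DT}. What we need in addition is control of the full gradient of $F$ off the set $\{y=0\}$.

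\begin{proposition}\label{P:every}
For every $k\ge1$ and $\eps>0$ there is a $C^1$-smooth function $F$ on $\R^k\times\R^{k+1}$ such that $\|F-Q\|_\omega\le\eps$ and, for every $s\in\R^k$, $F(s,0)=Q(s,0)$ and the point $(s,0)$ is flat for $F$.
\end{proposition}

\begin{proof}
We construct numbers $\rho_j$ and $C^\infty$ functions $F_j$ satisfying \eqref{fast}, together with $C^\infty$ maps $w_j:\R^k\to\R^{k+1}$ with Jacobians $b_j:=\nabla w_j$, such that:
\begin{itemize}
\item[(a)] $b_j$ and $\nabla^2F_j$ are bounded, and so is each of their derivatives;
\item[(b)] $F_j(s,y)=\frac12\|s\|^2+\ip{w_j(s)}y+\frac12\|b_j(s)^Ty\|^2$ on a neighborhood of $\{y=0\}$;
\item[(c)] $b_j^Tb_j=I+\sum_{l=1}^{j-1}\big(\alpha_le_le_l^T+R_l\big)$, where $\frac1{2l}\le\alpha_l(s)\le\frac1l$ and $\|R_l(s)\|\le2^{-l-1}$ for all $s$.
\end{itemize}
By (c), the eigenvalues of $b_j^Tb_j$ lie in $[\frac12,\,3+\ln j]$. The least of them tends to infinity with $j$, because the harmonic series diverges along each residue class modulo $k$. By (b),
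\begin{equation}\label{hess}
\nabla^2F_j(s,0)=\nabla^2Q_{I,b_j(s)} .
\end{equation}

Start with $F_1=Q$ and $w_1(s)=Js$. Suppose that $F_j$ and $w_j$ are given. Using (a), choose $0<\rho_j\le\rho_{j-1}/2$ such that
\begin{equation}\label{osc}
\|\nabla^2F_j(x)-\nabla^2F_j(x')\|\le1/j\quad\text{whenever }\|x-x'\|\le\rho_j .
\end{equation}

\emph{Construction of $w_{j+1}$.} Let $\eta(s)$ be the normalized cross product of the $k$ columns of $b_j(s)$, and put $\zeta:=b_j(b_j^Tb_j)^{-1}e_j$. These maps are smooth, their derivatives of each order are bounded, and
\[
\|\eta\|=1,\qquad b_j^T\eta=0,\qquad b_j^T\zeta=e_j,\qquad \ip\eta\zeta=0,\qquad\|\zeta\|^2\le2 .
\]
For small $r>0$, put $t:=\ip{e_j}s/r$ and
\begin{equation}\label{corr}
\Delta(s):=r\Big(\frac{\sin t}{\sqrt j}\,\eta(s)-\frac{\sin2t}{8j}\,\zeta(s)\Big),\qquad w_{j+1}:=w_j+\Delta .
\end{equation}
Below, $O(r)$ is uniform in $s$ but may depend on $j$. We have
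\[
b_{j+1}=b_j+\Big(\frac{\cos t}{\sqrt j}\,\eta-\frac{\cos2t}{4j}\,\zeta\Big)e_j^T+O(r).
\]
Consequently $b_{j+1}^Tb_{j+1}=b_j^Tb_j+\alpha_je_je_j^T+O(r)$, where
\[
\alpha_j=-\frac{\cos2t}{2j}+\frac{\cos^2t}j+\frac{\|\zeta\|^2\cos^22t}{16j^2}
=\frac1{2j}+\frac{\|\zeta\|^2\cos^22t}{16j^2}\in\Big[\frac1{2j},\frac1j\Big].
\]
So (c) holds for $j+1$ when $r$ is small.

\emph{Construction of $F_{j+1}$.} Fix, independently of $j$, a $C^\infty$ function $\chi$ on $\R^{k+1}$ that is supported in $\mathbb B$ and equals $1$ near the origin. Put
\begin{align*}
\Gamma&:=b_{j+1}b_{j+1}^T-b_jb_j^T=b_j(\nabla\Delta)^T+(\nabla\Delta)b_j^T+(\nabla\Delta)(\nabla\Delta)^T,\\
\psi(s,y)&:=\chi(y/r)\Big(\ip{\Delta(s)}y+\tfrac12\ip{\Gamma(s)y}y\Big),\qquad F_{j+1}:=F_j+\psi .
\end{align*}
Then (a) and (b) hold for $j+1$.

Let $\beta_j:=\sqrt{(3+\ln j)/j}$, and let $c$ denote constants depending only on $k$ and $\chi$. A derivative that falls on $\eta$, $\zeta$ or $b_j$, rather than on a trigonometric factor, produces a term of higher order in $r$. Since $\|b_j\|\le\sqrt{3+\ln j}$, it follows that for all sufficiently small $r$, the threshold depending on $j$,
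\[
\|\nabla^i\Delta\|\le cj^{-1/2}r^{1-i}\quad(0\le i\le3),\qquad
\|\nabla^i\Gamma\|\le c\beta_jr^{-i}\quad(0\le i\le2).
\]
On the support of $\psi$ we have $\|y\|\le r$. The product rule therefore gives
\begin{equation}\label{psi}
\|\nabla^i\psi\|\le c\beta_jr^{2-i}\quad(0\le i\le2).
\end{equation}
By Lemma~\ref{L:small}, we can fix $r$ so small that also $\|\psi\|_\omega\le\eps2^{-j}\rho_j$. This completes the induction.

\emph{Passage to the limit.} Let $F$ be given by Lemma~\ref{L:limit}. By (b), $F(s,0)=Q(s,0)$. Fix $s,v\in\R^k$ and put $u_j:=u_{b_j(s)}(v)$. By \eqref{null}, (c) and \eqref{hess}, we have $u_j\to(v,0)$ and $\nabla^2F_j(s,0)u_j=0$. For $\|x-(s,0)\|\le\rho_j$, the estimates \eqref{osc} and \eqref{psi} yield
\[
\|\nabla^2F_{j+1}(x)u_j\|\le(1/j+c\beta_j)\|u_j\|\longrightarrow0 .
\]
Lemma~\ref{L:limit} shows that $(s,0)$ is flat for $F$.
\end{proof}

\begin{theorem}\label{T:every}
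Let $C\subset\R^n$ be polyhedral convex, and let $G$ be a face of dimension $n-m$, where $2\le m\le n-1$. Let $\omega$ be a non-Lipschitz modulus and let $\eps>0$. There are a subspace $V\subset K_G$ of dimension $\kappa(n,m)$ and a $C^1$-smooth function $g$, with $\|g\|_\omega\le\eps$ and $g=0$ on $\aff G$, such that $f:=\frac12\|\cdot\|^2+g$ has the following properties:
\begin{itemize}
\item[\rm(i)] $V$ is negative for $f$ at every point of $\aff G$;
\item[\rm(ii)] if $p=\ox+\nu$, where $\ox\in\ri G$ and $\nu+(\eps\mathbb B\cap K_G^\perp)\subset N_G$, then $\ox$ is the unique global solution of $({\rm P}_p)$.
\end{itemize}
Consequently, for a nonempty open set of tilts, the solution lies in $\ri G$ and the defect there on $K_G$ is at least $\kappa(n,m)$. If $C$ is an affine subspace, this is so for every $p\in\R^n$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{P:every} with $k=\kappa(n,m)$ and with $\eps/2$ in place of $\eps$. Define $g$ by \eqref{fg}, with $K=K_G$ and $x_0\in G$. For $x\in\aff G$, the point $\Pi(x-x_0)$ has the form $(s,0)$. Hence $g=0$ on $\aff G$, and Lemma~\ref{L:transfer} gives $\|g\|_\omega\le\eps$ and (i).

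Let $p=\ox+\nu$ be as in (ii). Take $x\in C$ and put $\xi:=P_{K_G^\perp}(x-\ox)$. The assumption on $\nu$ gives $\ip\nu{x-\ox}\le-\eps\|\xi\|$. Since $x-\xi\in\aff G$ and $\|\nabla g\|\le\eps$, we also have $g(x)\ge-\eps\|\xi\|$. Therefore
\[
f(x)-f(\ox)-\ip p{x-\ox}=\tfrac12\|x-\ox\|^2-\ip\nu{x-\ox}+g(x)\ge\tfrac12\|x-\ox\|^2,
\]
which proves (ii).

The convex cone $N_G$ spans $K_G^\perp$, so the admissible vectors $\nu$ form a set with nonempty interior in $K_G^\perp$. Thus the tilts in (ii) form a set with nonempty interior in $\R^n$. If $C$ is affine, then $G=C$ and $N_G=K_G^\perp$, so every tilt has this form.
\end{proof}

Theorems~\ref{T:poly} and~\ref{T:every} together give the complete answer to Question~1.

\begin{corollary}
For a nonempty polyhedral convex set $C\subset\R^n$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] for every $C^1$-smooth $f$ and almost every $p$, condition \eqref{AY} holds at every local solution of $({\rm P}_p)$;
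\item[\rm(b)] $C$ has no face $G$ with $1\le\dim G\le n-2$.
\end{itemize}
In particular, {\rm(a)} holds for every $C$ when $n\le2$. When $n\ge3$, it fails for the nonnegative orthant and for every polytope with more than one point.
\end{corollary}

\begin{example}
Let $C$ be a line in $\R^3$, and let $f$ be given by Theorem~\ref{T:every}. Since $g=0$ on $C$, problem $({\rm P}_p)$ asks for the point of the line nearest to $p$. Condition \eqref{AY} rejects this point for every $p$, and indeed it rejects every feasible point. With $\omega(t)=t\ln\ln(1/t)$ near $0$, the gradient of $f$ is locally H\"older continuous of every order less than one.
\end{example}

\section{Problems with a variable constraint set}

The function in Theorem~\ref{T:every} is adapted to one affine subspace, so one may hope that a generic shift of that subspace restores \eqref{AY}. Let $A$ be an $m\times n$ matrix of rank $m$. For $(p,d)\in\R^n\times\R^m$, put $C_d:=\{x\mid Ax=d\}$ and consider
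\begin{equation*}
\min\{f(x)-\ip px\mid x\in C_d\}.\tag{${\rm P}_{p,d}$}
\end{equation*}

\noindent{\sc Question 2:} \emph{Can the bound $\kappa(n,m)$ be lowered if it is required only for almost every pair $(p,d)$?}

\medskip
To answer in the negative, we need a function for which almost every point is flat. The tool is a localization lemma in the spirit of Alberti's Lusin-type theorem for gradients \cite{A}. Using thin boxes keeps the second derivatives in $s$ small.

\begin{lemma}\label{L:thin}
Let $U\subset\R^k\times\R^{k+1}$ be an open cube, and let $\pi:\R^k\times\R^{k+1}\to\R^k\times\R^l$, $l\ge1$, be a linear surjection with $\pi(s,0)=(s,0)$. Let $\Theta$ be a quadratic form on $\R^k\times\R^l$ that vanishes on $\R^k\times\{0\}$. For every $\delta>0$ there are $\psi\in C_c^\infty(U)$ and an open set $U'\subset U$ with $|U\setminus U'|<\delta$ such that:
\begin{itemize}
\item[\rm(i)] $\nabla^2\psi=\nabla^2(\Theta\circ\pi)$ on $U'$;
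\item[\rm(ii)] $\|\psi\|_\omega\le\delta$ and $\sup\|\nabla^2_{ss}\psi\|\le\delta$;
\item[\rm(iii)] $\|\nabla^2\psi(x)u\|\le\delta\|u\|$ for all $x$ and all $u\in\ker\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$ with $(1-\lambda^2)|U|<\delta$. Choose $\chi\in C_c^\infty((0,1)^{k+l})$ equal to $1$ on an open cube of measure $\lambda$. Choose $\vartheta\in C_c^\infty(U)$, with $0\le\vartheta\le1$, equal to $1$ on an open cube $U_1$ of measure $\lambda|U|$. For $t\in(0,1)$, define
\[
\Phi(\sigma,\tau):=\chi(\sigma,\tau/t)\,\Theta(\sigma,\tau)\quad\text{on }[0,1]^k\times[0,t]^l,
\]
and extend $\Phi$ periodically to a $C^\infty$ function. On this box, $\Theta$ and $\nabla_\sigma\Theta$ are $O(t)$, and $\nabla^2_{\sigma\sigma}\Theta=0$. So we can fix $t$ such that $\|\nabla^2_{\sigma\sigma}\Phi\|\le\delta/2$ everywhere. Moreover, $\nabla^2\Phi=\nabla^2\Theta$ on a periodic open set $Y$ of density $\lambda$.

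For $r>0$, put
\[
\psi(x):=r^2\vartheta(x)\Phi(\pi x/r),\qquad U':=\{x\in U_1\mid\pi x/r\in Y\}.
\]
Then (i) holds. As $r\downarrow0$, uniformly in $x$, we have $\psi=O(r^2)$, $\nabla\psi=O(r)$ and
\[
\nabla^2\psi(x)=\vartheta(x)\,\pi^T\nabla^2\Phi(\pi x/r)\,\pi+O(r).
\]
For small $r$, this gives (iii). It also gives (ii), by Lemma~\ref{L:small} and the identity $\pi(s,0)=(s,0)$. Finally, completing $\pi$ to a linear isomorphism shows that $\{x\mid\pi x/r\in Y\}$ has density $\lambda$ and is periodic with respect to a lattice of mesh $O(r)$. Hence $|U'|\to\lambda|U_1|=\lambda^2|U|$.
\end{proof}

\begin{proposition}\label{P:ae}
For every $k\ge1$ and $\eps>0$ there is a $C^1$-smooth function $F$ on $\R^k\times\R^{k+1}$ such that $\|F-Q\|_\omega\le\eps$, the map $\nabla_s(F-Q)(\cdot,y)$ is Lipschitz with constant $\eps$ for every $y$, and almost every point is flat for $F$.
\end{proposition}

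\begin{proof}
Define constant matrices by $b_1:=J$ and $b_{j+1}:=b_j+\eta_je_j^T$, where $\eta_j\in\R^{k+1}$ is a unit vector with $b_j^T\eta_j=0$. Then $b_{j+1}^Tb_{j+1}=b_j^Tb_j+e_je_j^T$. By \eqref{null},
\begin{equation}\label{conv}
u_{b_j}(v)\to(v,0)\quad\text{for every } v\in\R^k .
\end{equation}
Put $\Omega_j:=(-j,j)^{2k+1}$. We construct numbers $\rho_j$ and $C^\infty$ functions $F_j$ satisfying \eqref{fast}, together with finite families $\mathcal U_j$ of disjoint open cubes in $\Omega_j$, such that:
\begin{itemize}
\item[(a)] the part of $\Omega_j$ not covered by $\mathcal U_j$ has measure less than $2^{-j}$;
\item[(b)] for each $U\in\mathcal U_j$ there is a symmetric matrix $a$ with $\nabla^2F_j=\nabla^2Q_{a,b_j}$ on $U$.
\end{itemize}
Start with $F_1=Q$ and $\mathcal U_1=\{\Omega_1\}$. Given $F_j$ and $\mathcal U_j$, use (a) to choose $0<\rho_j\le\rho_{j-1}/2$ so small that the open set
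\[
E_j:=\{x\mid x+\rho_j\mathbb B\subset U\text{ for some }U\in\mathcal U_j\}
\]
satisfies $|\Omega_j\setminus E_j|<2^{-j}$. We obtain $F_{j+1}$ by adding finitely many corrections to $F_j$.

\emph{Corrections inside the cubes of $\mathcal U_j$.} Let $U$ and $a$ be as in (b). Apply Lemma~\ref{L:thin} with $l=1$,
\[
\pi(s,y)=\big(s+b_j^Ty,\ \ip{\eta_j}y\big),\qquad
\Theta(\sigma,\tau)=\tfrac12\ip{a(\sigma+\tau e_j)}{\sigma+\tau e_j}-\tfrac12\ip{a\sigma}\sigma .
\]
Since $\Theta\circ\pi=Q_{a,b_{j+1}}-Q_{a,b_j}$, the corrected function has Hessian $\nabla^2Q_{a,b_{j+1}}$ on $U'$. Also, $u_{b_j}(v)\in\ker\pi$, and $\nabla^2F_j\,u_{b_j}(v)=0$ on $U$ by \eqref{null}. No other correction will affect $U$. So, if $\delta\le2^{-j}$, part (iii) of the lemma gives
\begin{equation}\label{kept}
\|\nabla^2F_{j+1}(x)\,u_{b_j}(v)\|\le2^{-j}\|u_{b_j}(v)\|\quad\text{for all }x\in U,\ v\in\R^k .
\end{equation}
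Note that this holds on all of $U$, including $U\setminus U'$.

\emph{Corrections outside these cubes.} Let $\Omega'$ be the open set obtained by removing their closures from $\Omega_{j+1}$. Fix $\chi_0\in C_c^\infty((-\frac12,\frac12)^{2k+1})$ equal to $1$ on an open cube of measure close to $1$. Take a grid of mesh $r$. For each grid cube contained in $\Omega'$, with center $x_c$, add the correction
\[
\chi_0\big((x-x_c)/r\big)\,\big(T_c(x)-F_j(x)\big),
\]
where $T_c$ is the second-order Taylor polynomial of $F_j$ at $x_c$. These corrections have disjoint supports, and their sum is $O(r)$ together with its first and second derivatives. By Lemma~\ref{L:small}, its norm $\|\cdot\|_\omega$ tends to zero with $r$. The corrected function has a constant Hessian on each of finitely many disjoint open cubes. By the choice of $\chi_0$ and then $r$, these cubes cover $\Omega'$ up to an arbitrarily small measure.

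On such a cube, let $M$ be the Hessian and let $a$ be its $ss$-block. Add the correction given by Lemma~\ref{L:thin} with $l=k+1$, with $\pi$ the identity, and with
\[
\Theta(x)=Q_{a,b_{j+1}}(x)-\tfrac12\ip{Mx}x .
\]
This form vanishes on $\{y=0\}$, as required. The Hessian becomes $\nabla^2Q_{a,b_{j+1}}$ on the corresponding set $U'$.

Choosing the parameters of all these corrections suitably, we obtain \eqref{kept} and
\begin{equation}\label{ss}
\|F_{j+1}-F_j\|_\omega\le\eps2^{-j}\rho_j,\qquad \sup\|\nabla^2_{ss}(F_{j+1}-F_j)\|\le\eps2^{-j},
\end{equation}
while the disjoint open sets $U'$ from both steps cover $\Omega_{j+1}$ up to a measure less than $2^{-j-1}$. Selecting finitely many disjoint open cubes in these sets, we get a family $\mathcal U_{j+1}$ satisfying (a) and (b). This completes the induction.

\emph{Passage to the limit.} Let $F$ be given by Lemma~\ref{L:limit}. The Lipschitz property follows by summing the second estimate in \eqref{ss}. By the Borel--Cantelli lemma, almost every point $\ox$ belongs to $E_j$ for all large $j$. For such a point, \eqref{kept} holds on $\ox+\rho_j\mathbb B$ for all large $j$ and all $v$. By \eqref{conv} and Lemma~\ref{L:limit}, $\ox$ is flat for $F$.
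\end{proof}

\begin{theorem}\label{T:ae}
Let $A$ be an $m\times n$ matrix of rank $m$, where $2\le m\le n-1$. Let $\omega$ be a non-Lipschitz modulus and let $0<\eps<1$. There are a subspace $V\subset\ker A$ of dimension $\kappa(n,m)$ and a $C^1$-smooth function $g$ with $\|g\|_\omega\le\eps$ such that $f:=\frac12\|\cdot\|^2+g$ has the following properties:
\begin{itemize}
\item[\rm(i)] for every $d$, the restriction of $f$ to $C_d$ is strongly convex and has a Lipschitz gradient, so each problem $({\rm P}_{p,d})$ has exactly one local solution $x(p,d)$;
\item[\rm(ii)] $V$ is negative for $f$ at almost every point of $\R^n$;
\item[\rm(iii)] $V$ is negative for $f$ at $x(p,d)$ for almost every $(p,d)\in\R^n\times\R^m$.
\end{itemize}
In particular, for almost every $(p,d)$, the defect at the solution on $\ker A$ is at least $\kappa(n,m)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{P:ae} with $k=\kappa(n,m)$ and with $\eps/2$ in place of $\eps$. Define $g$ by \eqref{fg}, with $K=\ker A$ and $x_0=0$. Since $\Pi$ is surjective, preimages of null sets under $\Pi$ are null. Hence Lemma~\ref{L:transfer} gives $\|g\|_\omega\le\eps$ and (ii).

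The $y$-component of $\Pi x$ is constant on $C_d$. So the gradient $P_K\nabla g$ of the restriction of $g$ to $C_d$ is Lipschitz with constant $\eps<1$. This proves (i).

Let $Z\subset\R^n$ be a Borel null set outside which $V$ is negative for $f$. We have $x=x(p,d)$ if and only if $Ax=d$ and $P_K\nabla f(x)=P_Kp$. Thus
\[
\Sigma:=\{(p,d)\mid x(p,d)\in Z\}
\]
is a projection of a Borel set, and it is measurable. For almost every $d$, the set $Z\cap C_d$ is null in $C_d$. The map $P_K\nabla f:C_d\to K$ is Lipschitz and $\dim C_d=\dim K$, so it sends $Z\cap C_d$ to a null subset of $K$. For these $d$, the section $\{p\mid(p,d)\in\Sigma\}$ is null in $\R^n$. By Fubini's theorem, $\Sigma$ is null, which proves (iii).
\end{proof}

\begin{remark}
Theorem~\ref{T:ae} is best possible in three respects. The dimension of $V$ cannot be increased, by Theorem~\ref{T:poly}. The class of moduli cannot be enlarged, by Remark~\ref{R:modulus}. Finally, ``almost every'' cannot be replaced by ``every'' in (ii) or (iii). To see this, let $f=\frac12\|\cdot\|^2+g$ with $g$ bounded and $C^1$-smooth. For each $p$, the function $f-\ip p\cdot$ has a global minimizer $\ox$ on $\R^n$. For almost every $p$, Theorem~\ref{T:nonlinear} with $m=0$ shows that the defect at $\ox$ is zero. The point $\ox$ solves $({\rm P}_{p,d})$ for $d=A\ox$.
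\end{remark}

\end{document}
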